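# Tracking the Best Arm without Knowing the Drift or the Variance

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $K$-armed bandits whose loss distributions change over $T$ steps, with $\Gamma-1$ switches, total drift $V$ and total variance $\Lambda$. Wei, Hong and Lu obtained a dynamic regret of $\tilde O(\sqrt[3]{K^2\Lambda VT}+\sqrt{KVT})$ when $V$ and $\Lambda$ are given. The sharpest later result also needs drift and variance budgets, and leaves open the case where they are unknown. We give an algorithm that knows none of $\Gamma$, $V$ and $\Lambda$ and has regret
$$\tilde O\Big(\min\big\{\sqrt{\Gamma\Lambda},\sqrt[3]{\Lambda VT}\big\}+\sqrt{KVT}\Big).$$
A lower bound shows that this rate is optimal jointly in all five parameters, up to logarithmic factors. The upper bound follows from a stronger one, which uses the local variance and local drift on the best partition of the horizon. We also show that the known $(T/K)^{1/4}$ lower bound on the price of adapting to vanishing drift is tight up to logarithmic factors.

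## 1 Introduction

A learner who repeatedly chooses among several actions, and sees only the outcome of the chosen one, has two reasons to explore. Outcomes are noisy, so an action must be tried several times before its quality is known. The world also changes, so an action that was poor earlier must be tried again. Dynamic regret, which compares the learner with the best action of every step, accounts for both costs.

The right amount of exploration depends on both the noise and the change, and a learner is rarely told either. They are also hard to estimate. An unusual observation may come from noise or from a change, and an arm that is seldom played reveals little about either. This paper asks whether a learner who is told nothing can benefit from low noise as much as one who is told everything.

**Related Works.** Let $\Gamma-1$ be the number of changes of the mean loss vector, and let $D$ be their total size. The parameter $V$ of [13] is $D$ plus the size of the initial mean vector. Besbes, Gur and Zeevi [4] obtained a regret of about $(KD)^{1/3}T^{2/3}$ for known $D$. Wei, Hong and Lu [13] introduced the total variance $\Lambda$, summed over steps and arms. Their Theorem 3.1 gives a regret of $\tilde O(\sqrt[3]{K^2\Lambda VT}+\sqrt{KVT})$ for known $V$ and $\Lambda$, and they proved a matching lower bound for two arms.

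The closest work is that of Zhang [15]. It uses the sum $Q$ of the largest variance of each step, so that $Q\le\Lambda\le KQ$. When bounds on $Q$ and $D$ are supplied, it shows that the minimax regret is, within one logarithmic factor,
$$\Xi=\min\Big\{T,\;K+\sqrt{KQ}+\sqrt[3]{KQDT}+\sqrt{KT}\min\{D,\sqrt D\}\Big\}.$$
It also shows that a single algorithm competing with these rates for all budgets, including $D=0$, must lose a factor $\Omega((T/K)^{1/4})$, even without noise. It leaves the general problem of unknown budgets under low noise open.

Another line of work removes the prior knowledge but does not use the variance. Through randomly scheduled exploration at several scales, it reaches $\tilde O(\min\{\sqrt{K\Gamma T},(KD)^{1/3}T^{2/3}+\sqrt{KT}\})$ [3, 6, 14]. The refinements in [1, 11] count only changes, or significant changes, of the best arm, and are incomparable with variance-dependent bounds. Wang et al. [12] give a variance-dependent bound for linear bandits with unknown budgets, but it contains a $T^{7/10}$ term even without noise. For static regret, a variance term with no polynomial factor in $K$ was obtained by Bubeck, Cohen and Li [5].

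**Our Results.** Our main result is a parameter-free algorithm with regret $\tilde O(\Phi+\sqrt{KVT})$, in expectation and with high probability. Here $\Phi$, defined in (3), is the cost of the best partition of the horizon, where each interval pays for its own variance and drift. This has three consequences.

First, the regret is $\tilde O(\sqrt[3]{\Lambda VT}+\sqrt{KVT})$. This removes both the prior knowledge and the factor $K^{2/3}$ from the theorem of [13]. For every $D\ge1$, it attains the rate $\Xi$ of [15] with no budgets supplied. When the noise is unevenly spread over the arms, its first term is smaller than the corresponding term of $\Xi$, by a factor of up to $K^{1/3}$.

Next, the same algorithm has regret $\tilde O(\sqrt{\Gamma\Lambda}+\sqrt{KVT})$. We prove that the smaller of the two bounds is optimal, even among algorithms that know all the parameters.

Finally, the guarantee can be polynomially smaller than these worst-case rates. Suppose two arms are noisy but stationary in the first half of the horizon, and noiseless but slowly drifting by a constant amount in the second half. The bounds in terms of $\Gamma,V,\Lambda$ give $T^{2/3}$, while ours gives $\tilde O(\sqrt T)$.

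With a different setting of one constant, our algorithm is within a factor $\tilde O((T/K)^{1/4})$ of $\Xi$ for all budgets, which matches the lower bound of [15]. We have not optimized logarithmic factors: our bounds carry seven, whereas the known-budget bound of [15] carries one. Appendix A compares the results.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$, and an interval is a set of consecutive steps. The notation $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\ln(KT)$.

We use the bandit model of [13]. The loss vectors $\ell_1,\dots,\ell_T\in[0,1]^K$ are independent, with distributions fixed before play. The loss $\ell_{t,i}$ has mean $\mu_{t,i}$ and variance $\sigma_{t,i}^2$. At step $t$ the learner picks an arm $a_t$ and observes only $\ell_{t,a_t}$. With $\mu_t^*=\min_i\mu_{t,i}$, its regret is
$$\mathrm{Reg}=\sum_{t=1}^T(\mu_{t,a_t}-\mu_t^*).$$
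Writing $\sigma_t^2=\sum_i\sigma_{t,i}^2$, the parameters are
$$\Gamma=1+\sum_{t=2}^T\mathbf 1_{\mu_t\ne\mu_{t-1}},\quad D=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty,\quad V=\|\mu_1\|_\infty+D,\quad \Lambda=\sum_{t=1}^T\sigma_t^2. \tag{1}$$
Every mean is at most $V$, and a variable in $[0,1]$ has variance at most its mean. Hence
$$\mathrm{Reg}\le T\min\{1,V\}\qquad\text{and}\qquad\Lambda\le KVT. \tag{2}$$
We assume $2\le K\le T$, since for $K>T$ our upper bounds follow from (2).

For an interval $I$, let $\Lambda_I=\sum_{t\in I}\sigma_t^2$ and $\omega_I=\max_{s,t\in I}\|\mu_s-\mu_t\|_\infty$. Then $\omega_I\le1$, and the values $\omega_I$ of disjoint intervals sum to at most $D$. We define
$$\Phi=\min_{\mathcal P}\sum_{I\in\mathcal P}\Big(\sqrt{\Lambda_I}+|I|\,\omega_I\Big), \tag{3}$$
where $\mathcal P$ ranges over the partitions of $[T]$ into intervals. The following properties are proved in Appendix D.

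**Lemma 2.1.**

(a) $\sqrt\Lambda\le\Phi\le\min\{\sqrt{\Gamma\Lambda},\ \sqrt\Lambda+3\sqrt[3]{\Lambda DT}\}$.

(b) Any family of disjoint intervals $J$ satisfies $\sum_J\min\{\sqrt{\Lambda_J},|J|\omega_J\}\le2\Phi$.

(c) Some partition $\mathcal P$ satisfies $\sum_{I\in\mathcal P}(\sqrt{\Lambda_I}+|I|\omega_I+K)\le\Phi+K+6\sqrt{KDT}$.

Throughout, $m=\lceil\log_2T\rceil$ and $L=\ln(4KT^4)$. We will use that $m+1\le\min\{L,T\}$ and $\sum_{r\le T}1/r\le L$.

We also need standard deviation bounds. Part (b) below is an empirical Bernstein inequality with predictable centering, of the kind studied in [10]. Appendix E gives proofs.

**Lemma 2.2.** Let $X_1,X_2,\dots\in[0,1]$ be adapted to a filtration $(\mathcal F_t)$, and let $\bar X_t=\mathbb E[X_t\mid\mathcal F_{t-1}]$.

(a) Each of the following holds for all $n$ simultaneously with probability at least $1-e^{-L}$:
$$\sum_{t\le n}X_t\le2\sum_{t\le n}\bar X_t+L,\qquad\qquad\sum_{t\le n}\bar X_t\le2\sum_{t\le n}X_t+2L.$$

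(b) Let $z_t\in\{0,1\}$ and $y_t\in[0,1]$ be $\mathcal F_{t-1}$-measurable. With probability at least $1-2me^{-L}$, for all $n\le T$,
$$\Big|\sum_{t\le n}z_t(X_t-\bar X_t)\Big|\le3\sqrt{L\sum_{t\le n}z_t(X_t-y_t)^2}+2L.$$

## 3 Algorithms

Subsection 3.1 describes the subroutines, and Subsection 3.2 schedules them and states the main theorem. Subsection 3.3 treats very small drifts.

Our tests are a form of successive elimination [7]. Launching exploration at random times and at several scales is an idea from [3, 6], and splitting the regret at an estimate of the optimal value follows [14]. The new part is the schedule. Tests are indexed by accuracy and have no preset length, and their launch rate is set by the observed cost of earlier tests and by the drift certified so far.

### 3.1 Elimination Tests

The algorithm runs in *epochs*, and every arm it plays is chosen by a *job*. A job exists during an interval, called its *life*, and plays at some of those steps.

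For each arm it may play, a job keeps a *record* $x_1,\dots,x_N$ of the losses it has itself observed from that arm. With $x_0=0$, the *radius* and the *confidence interval* of the record are
$$\beta=3\sqrt{L\sum_{r=1}^N(x_r-x_{r-1})^2}+2L\qquad\text{and}\qquad\Big[\frac{\sum_rx_r-\beta}{N},\ \frac{\sum_rx_r+\beta}{N}\Big].$$
The confidence interval of an empty record is the whole line. The *cost* of a job is the sum of the radii of its records. Radii and costs never decrease.

Within an epoch we maintain the following statistics.

- $\mathrm{lo}_i$ is the maximum of $0$ and all lower ends computed for arm $i$ so far in the epoch.
- $\mathrm{up}_i$ is the minimum of $1$ and all upper ends computed for arm $i$ so far in the epoch.
- $U$ is the total cost of all jobs started in the epoch, finished or not.
- $n$ is the number of steps played in the epoch.

From these we compute
$$\theta=\min_i\mathrm{up}_i,\qquad\underline\theta=\min_i\mathrm{lo}_i,\qquad\hat\omega=\max_i(\mathrm{lo}_i-\mathrm{up}_i).$$
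Both $\theta$ and $\underline\theta$ lie in $[0,1]$. During an epoch, $\theta$ never increases and $\underline\theta$ never decreases. A positive $\hat\omega$ is evidence that some mean has moved by that much.

There are two kinds of jobs. An *exploiter* has one record and always plays the same arm. A *test* of scale $j\in[m]$ has accuracy $\delta_j=2^{-j}$, keeps $K$ records, and starts with all arms active. When asked to play, it picks an active arm uniformly at random. After every step, it removes each active arm whose current confidence interval in this test has lower end at least $\theta-\delta_j$. It *finishes* when no arm is active.

Uniform sampling is what keeps $K$ out of the variance term. The arm removed $r$-th from last is never played with probability above $1/r$, so the largest sampling probabilities of the arms sum to at most $1+\ln K$.

### 3.2 Parameter-Free Bandit Algorithm

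A subscript $t$ on a statistic denotes its value at the beginning of step $t$, before any job is started. A superscript $(k)$ denotes its final value in epoch $k$. We measure the drift certified by earlier epochs through
$$d_k=\max\Big\{0,\ \underline\theta^{(k)}-\min\{\theta^{(k)},\theta^{(k+1)}\}\Big\},\qquad S_k=\sum_{k'\le k-2}d_{k'}.$$
The value $S_k$ is known when epoch $k$ begins. In the analysis, we set $\theta^{(k+1)}=1$ if $k$ is the last epoch.

At a step $t$ of epoch $k$ with $n_t\ge1$, the launch probability for scale $j$ is
$$p_{t,j}=\min\Big\{\frac{\delta_j}{U_t},\ \gamma_t\Big\},\qquad\text{where }\gamma_t=\sqrt{\frac{S_k+\min\{\nu,\underline\theta_t\}}{KT}}. \tag{4}$$
The constant $\nu$ equals $1$ in this subsection. Let $\xi_{t,j}$, for $t\in[T]$ and $j\in[m]$, be independent uniform variables in $[0,1]$.

> **Algorithm 1: Cost-Paced Testing**
>
> Begin epoch 1. For $t=1,\dots,T$:
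>
> 1. If $n_t=0$, start an *initial* test of every scale. Otherwise, for each scale $j$ with no running test, start a *random* test of scale $j$ if $\xi_{t,j}\le p_{t,j}$.
> 2. If $n_t\in\{0,1,2,4,8,\dots\}$, start an exploiter for an arm minimizing $\mathrm{up}_i$. The life of the previous exploiter, if any, ends at step $t-1$.
> 3. Let $j\in[m]$ be congruent to $t$ modulo $m$. The test of scale $j$ plays if one is running, and otherwise the exploiter plays. Update that job's record and all statistics of the epoch.
> 4. Every running test applies its removal rule.
> 5. If $n\hat\omega\ge U$, abort all running jobs and begin a new epoch at step $t+1$.

The intuition for (4) is as follows. When the variance per step is $\sigma^2$, a test of accuracy $\delta$ costs about $\sigma^2/\delta+K$. At launch rate $\delta/U$, the first part adds up to about $\Lambda_J/U$ over an epoch $J$. So this part of $U$ stays below about $\sqrt{\Lambda_J}$, although $\Lambda_J$ is never estimated. The cap $\gamma$ limits the second part to $K\gamma$ per step.

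An unnoticed improvement of size $\delta$ causes a regret of about $U+\delta/\gamma$ before it is tested. Testing it certifies a drift of $\delta$, which raises the cap in later epochs.

The guarantee is the following, which we prove in Appendices B and C.

**Theorem 3.1.** With $\nu=1$, Algorithm 1 satisfies
$$\mathrm{Reg}=O\Big(L^7\big(\Phi+\sqrt{KVT}\big)\Big)\le\tilde O\Big(\min\big\{\sqrt{\Gamma\Lambda},\sqrt[3]{\Lambda VT}\big\}+\sqrt{KVT}\Big),$$
both in expectation and with probability at least $1-1/T$.

### 3.3 Adapting to Small Drifts

Since $V$ includes the initial mean vector, Theorem 3.1 allows a regret of about $\sqrt{KT}$ even when nothing changes. A smaller $\nu$ lowers this regret but slows the reaction to a first change. Appendix B proves the following general bound.

**Theorem 3.2.** For any $\nu\in(0,1]$, with probability at least $1-1/T$, Algorithm 1 has regret $O(L^7\Psi)$, where
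$$\Psi=\Phi+K+\sqrt{KDT}+\sqrt{KT\min\{\nu,V\}}+\min\{1,D\}\sqrt{KT/\nu}.$$

Balancing the last two terms gives the next result, proved in Appendix C. By the lower bound of [15], the exponent $1/4$ cannot be reduced.

**Corollary 3.3.** With $\nu=\sqrt{K/T}$, the expected regret of Algorithm 1 is $\tilde O((T/K)^{1/4}\,\Xi)$ in every environment.

## 4 Lower Bounds

Subsection 4.1 shows that the rate in Theorem 3.1 is optimal, and Subsection 4.2 shows that the tradeoff in Theorem 3.2 is necessary. The constructions adapt those of [2, 8, 13, 15]. Both subsections hide an improvement in a rarely explored window. We deliver it through rare outcomes, a device also used in [9].

**Lemma 4.1.** Let $0<\Delta\le1/2$. Suppose an algorithm has expected regret at most $R>0$ over $n$ steps with the constant loss vector $(\frac12,\frac12+\Delta,\dots,\frac12+\Delta)$. Let $w$ be an integer with
$$1/(4\Delta)\le w\le\min\{n,\ Kn/(64R)\}.$$
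Then there are an arm $i\ne1$ and a window of $w$ steps with the following property. If the loss of arm $i$ is replaced by $0$, independently with probability $q=4\Delta/(1+2\Delta)$ at each step of the window, the expected regret is at least $\Delta w/2$.

*Proof.* In the original environment, suboptimal arms are played at most $R/\Delta$ times in expectation. Using $\lfloor n/w\rfloor$ disjoint windows, there are at least $Kn/(4w)$ pairs of a window and a suboptimal arm. For some pair, the expected number of plays is therefore
$$x\le\frac{4wR}{\Delta Kn}\le\frac1{16\Delta}\le\frac w4.$$
Modify this pair, and couple the two runs until a replaced loss is observed. That happens with probability at most $qx\le1/4$. So in the modified environment, arm $i$ is played at most $x+w/4\le w/2$ times in the window in expectation. Its mean there is $\frac12-\Delta$, so every other play in the window costs at least $\Delta$. ∎

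### 4.1 Switching and Drifting Distributions

**Theorem 4.2.** Let $3\le V\le\Gamma\le T/K$ and $0\le\Lambda\le KT$. For every algorithm, some environment with parameters at most $\Gamma,V,\Lambda$ causes an expected regret of
$$\Omega\Big(\min\big\{\sqrt{\Gamma\Lambda},\sqrt[3]{\Lambda VT}\big\}+\sqrt{KVT}\Big).$$

*Proof.* It suffices to force each of the two terms separately. Both constructions use $N\le\Gamma$ blocks of length $n=\lfloor T/N\rfloor\ge\max\{K,T/(2N)\}$, and keep the last distribution for any leftover steps. We fix the blocks one at a time. Once the earlier blocks are fixed, the learner is a randomized algorithm for the next one.

For the term $\sqrt{KVT}$, take $N=\lfloor(V-1)/2\rfloor$ and $\Delta=1/2$, so that $q=1$ and all losses are deterministic. If the constant vector of Lemma 4.1 causes an expected regret above $R=\sqrt{Kn}/64$ in a block, we use it. Otherwise the lemma, with $w=\lfloor\sqrt{Kn}\rfloor$, gives a modification causing regret at least $w/4$. The switching and drift parameters are both at most $1+2N\le V$. The total regret is $\Omega(N\sqrt{Kn})=\Omega(\sqrt{KVT})$.

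For the other term, assume $\Lambda>0$ and set
$$N=\Big\lfloor\min\big\{\Gamma,\sqrt[3]{V^2T^2/\Lambda}\big\}\Big\rfloor\ge1,\qquad s=\sqrt{\Lambda/(KT)},\qquad\epsilon=\tfrac14\sqrt{K/n}.$$
Each loss is $s$ times a Bernoulli variable. In a block, the Bernoulli parameter is $\frac12-\epsilon$ for one arm $i$ and $\frac12$ for the others. The total variance is at most $KTs^2=\Lambda$. The drift is at most
$$\tfrac12+Ns\epsilon\le\tfrac12+\frac{N^{3/2}\sqrt\Lambda}{2T}\le V.$$

Let $N_i$ count the plays of arm $i$ in the block. Write $\mathbb E_i$ for the expectation when arm $i$ is the good one, and $\mathbb E_0$ when all parameters are $\frac12$. Lemma A.1 of [2] gives
$$\mathbb E_i[N_i]\le\mathbb E_0[N_i]+\frac n2\sqrt{-\mathbb E_0[N_i]\ln(1-4\epsilon^2)}.$$
We have $-\ln(1-4\epsilon^2)\le K/(3n)$ and $\sum_i\mathbb E_0[N_i]=n$. Averaging over $i$ shows that some arm has $\mathbb E_i[N_i]\le n/K+n/\sqrt{12}\le4n/5$. Choosing such an arm in each block gives a total regret of at least $Ns\epsilon n/5=\Omega(\sqrt{N\Lambda})$, as required. ∎

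### 4.2 Nearly Stationary Distributions

**Theorem 4.3.** Let $0<D_0\le2$ and $K\le R\le D_0KT/128$. Suppose an algorithm has expected regret at most $R$ whenever $\Lambda=D=0$. Then its expected regret is at least $D_0KT/(1024R)$ in some environment with $\Gamma\le3$, $D\le D_0$ and $\Lambda\le D_0KT/R$. For $D_0=2$, this environment has $\Lambda=0$.

*Proof.* Apply Lemma 4.1 with $n=T$, $\Delta=D_0/4$ and
$$w=\lfloor KT/(64R)\rfloor\ge KT/(128R)\ge1/D_0.$$
One mean changes at most twice, by $2\Delta$ each time. The total variance is at most $wq(1-q)\le D_0w$, and it vanishes when $D_0=2$. ∎

For $R=\sqrt{KT\nu}$, this lower bound has order $D_0\sqrt{KT/\nu}$, which matches the last term of $\Psi$. For $D_0<1$ it is linear in $D_0$, whereas the corresponding term for the deterministic family of [15] is quadratic. We do not determine the exact tradeoff for $D_0<1$ and smaller $\Lambda$.

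## A Comparison of Regret Bounds

The table omits logarithmic factors. To compare the rows, recall that $D\le V\le\min\{1+D,\Gamma\}$ and $\Lambda\le KQ\le KT$.

| Result | Input besides $K,T$ | Regret |
|---|---|---|
| [13], Theorem 3.1 | $V,\Lambda$ | $\sqrt[3]{K^2\Lambda VT}+\sqrt{KVT}$ |
| [15], for $D\ge1$ | $D,Q$ | $\sqrt[3]{KQDT}+\sqrt{KDT}$ |
| [14] | none | $\min\{\sqrt{K\Gamma T},\sqrt[3]{KDT^2}+\sqrt{KT}\}$ |
| Our Theorem 3.1 | none | $\min\{\sqrt{\Gamma\Lambda},\sqrt[3]{\Lambda VT}\}+\sqrt{KVT}$ |
| [15], for all $D$ | $D,Q$ | $\Xi$ |
| Our Corollary 3.3 | none | $(T/K)^{1/4}\,\Xi$ |

## B Proof of Theorem 3.2

Let $J_k$ be the set of steps of epoch $k$, taken to be empty beyond the last epoch. Let $\mathcal U=\sum_kU^{(k)}$.

We first define a good event. A possible job is identified by its starting step and its type, which is a scale or "exploiter". So there are $KT(m+1)$ possible records. For a possible record of arm $i$, let $z_t$ indicate that it receives a sample at step $t$. Let $\pi_t$ be the probability of this given the past and $\xi_{t,1},\dots,\xi_{t,m}$.

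For an interval $J$ and $t\in J$, put $h_{t,J}=\sum_{s\in J,\,s\ge t}\sigma_s^2/(s-t+1)$. Then
$$\sum_{t\in J}h_{t,J}\le L\Lambda_J,\qquad\text{and}\qquad\frac{\Lambda_I}{|I|}\le h_{t,J}\ \text{ for every interval }I\subseteq J\text{ starting at }t. \tag{5}$$

Let $\mathcal E$ be the event that the following four statements hold.

**(E1)** At all times, the confidence interval of every nonempty record contains the average of the true means of its samples.

**(E2)** For every possible record, of arm $i$ say, and every $e\le T$,
$$\sum_{t\le e}z_t(\ell_{t,i}-\mu_{t,i})^2\le2\sum_{t\le e}\pi_t\sigma_{t,i}^2+L.$$

**(E3)** For every scale $j$ and every interval $J$ with $u=\sqrt{\Lambda_J}>0$,
$$\sum_{t\in J}\mathbf 1_{\xi_{t,j}\le\delta_j/u}\,\min\Big\{1,\frac{h_{t,J}}{\delta_ju}\Big\}\le3L.$$

**(E4)** With $\bar\gamma=\sqrt{(2D+\min\{\nu,V\})/(KT)}$, at most $2mT\bar\gamma+L$ pairs $(t,j)$ have $\xi_{t,j}\le\bar\gamma$.

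For (E1), apply Lemma 2.2(b) with $X_t=\ell_{t,i}$, with $y_t$ the latest entry of the record (or $0$), and with a filtration that reveals $a_t$ before $\ell_t$. The other three follow from the first inequality of Lemma 2.2(a). In (E3), the terms are independent and their means sum to at most $L$, by (5).

We will use Lemma 2.2(a) once more, in Lemma B.3. The total failure probability is thus at most
$$\big(KT(m+1)(2m+1)+mT^2+2\big)e^{-L}\le4KT^3e^{-L}=1/T.$$

The theorem rests on three lemmas, proved in Subsections B.2 to B.4.

**Lemma B.1.** On $\mathcal E$, we have $\mathcal U\le C_1L^5\Psi$ for an absolute constant $C_1$.

**Lemma B.2.** On $\mathcal E$, we have $\sum_t(\mu_{t,a_t}-\theta_t)\le O(L^2\mathcal U)$.

**Lemma B.3.** On $\mathcal E$, outside a further event of probability at most $e^{-L}$, we have $\sum_t(\theta_t-\mu_t^*)\le O(L^2\mathcal U+L^6\Psi)$.

The regret is the sum of the quantities in Lemmas B.2 and B.3. By Lemma B.1 it is $O(L^7\Psi)$, which proves the theorem.

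### B.1 Properties of Jobs and Epochs

By (E1), a confidence interval for arm $i$ built from samples in $I$ has lower end at most $\max_{t\in I}\mu_{t,i}$ and upper end at least $\min_{t\in I}\mu_{t,i}$. Hence, on $\mathcal E$,
$$\hat\omega^{(k)}\le\omega_{J_k},\qquad d_k\le\omega_{J_k\cup J_{k+1}},\qquad\underline\theta_t\le\min\{V,\ \mu_t^*+D\}. \tag{6}$$
For the middle inequality, take an arm $i$ attaining $\min\{\theta^{(k)},\theta^{(k+1)}\}$ and use $\underline\theta^{(k)}\le\mathrm{lo}_i^{(k)}$.

It follows that the $d_k$ with even $k$ sum to at most $D$, and so do those with odd $k$. Thus $S_k\le2D$ and $\gamma_t\le\bar\gamma$. Also, every epoch ended by line 5 satisfies
$$K\le U^{(k)}\le|J_k|\,\omega_{J_k}. \tag{7}$$

**Lemma B.4.** Let $I$ be an initial part of the life of a job, and let $c$ be the job's cost at the end of $I$.

(a) If the job is a test of accuracy $\delta$, then $\delta|I|\le4mc$.

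(b) On $\mathcal E$, we have $c\le11L\big(\sqrt{\Lambda_I}+K+\omega_I\sqrt{K|I|}\big)$.

*Proof.* (a) Consider a record with radius $\beta$ and $N\ge2$ samples, the last taken at step $t$. The arm was active at step $t$. So its confidence interval after $N-1$ samples had lower end below $\theta_t-\delta$, while its upper end was at least $\theta_t$ by the definition of $\theta$. Hence $\delta(N-1)\le2\beta$, which gives $\delta N\le3\beta$. This last bound also holds for $N\le1$.

The test plays at least $\lfloor|I|/m\rfloor$ times in $I$. Summing over its records gives $\delta|I|\le m(3c+1)\le4mc$.

(b) For the record of arm $i$, let $N_i$ be its number of samples, and put $q_i=\max_{t\in I}\pi_t$ and $\Lambda_{I,i}=\sum_{t\in I}\sigma_{t,i}^2$. For a test, order the arms by decreasing time spent active in $I$. Whenever the $r$-th arm is active, so are the first $r$ arms, so its $q_i$ is at most $1/r$. Thus $\sum_iq_i\le L$, and this also holds for an exploiter.

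A difference of consecutive samples consists of two noise terms and a change of mean of size at most $\omega_I$. By (E2),
$$\sum_r(x_r-x_{r-1})^2\le1+6\sum_{t\in I}z_t(\ell_{t,i}-\mu_{t,i})^2+3N_i\omega_I^2\le7L+12q_i\Lambda_{I,i}+3N_i\omega_I^2.$$
By the Cauchy–Schwarz inequality, $\sum_i\sqrt{q_i\Lambda_{I,i}}\le\sqrt{L\Lambda_I}$ and $\sum_i\sqrt{N_i}\le\sqrt{K|I|}$. Therefore
$$c\le(3\sqrt7+2)LK+3\sqrt{12}\,L\sqrt{\Lambda_I}+3\sqrt{3L}\,\omega_I\sqrt{K|I|},$$
which implies the claim. ∎

For a step with $n_t\ge1$, put $\varepsilon_t=U_t/n_t$. Note that $\varepsilon_t\ge1/T\ge\delta_m$.

**Lemma B.5.** Every step with $n_t\ge1$ satisfies the following.

(a) $\underline\theta_t-\theta_t\le\hat\omega_t<\varepsilon_t$.

(b) $\theta_t-\underline\theta_t\le\delta_j$ for every scale with $\delta_j>4m\varepsilon_t$.

(c) $\theta_t-\underline\theta_t\le8m\varepsilon_t$.

*Proof.* (a) For the first inequality, consider an arm attaining $\theta_t$. The second holds because line 5 did not end the epoch at step $t-1$.

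(b) If the initial test of scale $j$ were still running, Lemma B.4(a) would give $\delta_jn_t\le4mU_t$. So it has removed every arm. At the removal of arm $i$ we had $\mathrm{lo}_i\ge\theta-\delta_j$, and by monotonicity this remains true during the epoch.

(c) This is trivial if $8m\varepsilon_t\ge1$. Otherwise some $\delta_j$ lies in $(4m\varepsilon_t,8m\varepsilon_t]$, and (b) applies. ∎

### B.2 Proof of Lemma B.1

Call a job with life $I$ *noisy* if $\sqrt{\Lambda_I}\ge K+\omega_I\sqrt{K|I|}$, and *quiet* otherwise. By Lemma B.4(b), a noisy job costs at most $22L\sqrt{\Lambda_I}$, and a quiet job costs at most $22L(K+\omega_I\sqrt{K|I|})$.

*Quiet jobs.* Jobs of the same type have disjoint lives. For each of the $m+1$ types, the Cauchy–Schwarz inequality and $\omega_I\le1$ give $\sum\omega_I\sqrt{K|I|}\le\sqrt{KDT}$.

Next we count the jobs. By (7), every epoch but the last has $K\le\sqrt{K|J_k|\omega_{J_k}}$. Summing, $K$ times the number of epochs is at most $K+\sqrt{KDT}$. Each epoch has $m$ initial tests and at most $m+1$ exploiters. Since $\gamma_t\le\bar\gamma$, (E4) bounds the total number of random tests by $2mT\bar\gamma+L$. Hence $K$ times the number of jobs is $O(L\Psi)$, and all quiet jobs together cost $O(L^2\Psi)$.

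*Noisy jobs.* Fix an epoch $J=J_k$ and put $u=\sqrt{\Lambda_J}$. We show that its noisy jobs cost $O(L^5u)$ in total. If $u=0$ there are none. Otherwise each costs at most $22Lu$, so the initial tests and the exploiters contribute $O(L^2u)$.

Consider the random tests of one scale that start at steps with $U_t<u$. All but the last of them have finished when the last one starts, so they cost less than $u$ together. Over all scales, the noisy tests of this kind contribute $O(L^2u)$.

Finally, consider a noisy random test of scale $j$ whose life $I$ starts at a step with $U_t\ge u$. By (4), we have $\xi_{t,j}\le\delta_j/u$. Lemma B.4(a) gives $\delta_j|I|\le88L^2\sqrt{\Lambda_I}$, so by (5),
$$\sqrt{\Lambda_I}\le\frac{88L^2\Lambda_I}{\delta_j|I|}\le\frac{88L^2h_{t,J}}{\delta_j}.$$
Since also $\sqrt{\Lambda_I}\le u$, the test costs at most $O(L^3u)\min\{1,h_{t,J}/(\delta_ju)\}$. Statement (E3) holds for all intervals at once, so it applies to the random interval $J$. These tests therefore cost $O(L^4u)$ per scale, and $O(L^5u)$ in total.

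*Summing over epochs.* Let $G_k$ be the cost of the quiet jobs of epoch $k$. We have shown that $U^{(k)}\le O(L^5)\sqrt{\Lambda_{J_k}}+G_k$. Combined with (7), this gives, for every epoch but the last,
$$U^{(k)}\le O(L^5)\min\big\{\sqrt{\Lambda_{J_k}},\ |J_k|\omega_{J_k}\big\}+G_k.$$
These minima sum to at most $2\Phi$ by Lemma 2.1(b). For the last epoch we use $\sqrt{\Lambda_{J_k}}\le\sqrt\Lambda\le\Phi$. Since $\sum_kG_k=O(L^2\Psi)$, the lemma follows. ∎

### B.3 Proof of Lemma B.2

Fix an epoch $k$. Each of its steps adds a sample to exactly one record. Consider a record of arm $i$ with final radius $\beta$ and sample times $t_1<\dots<t_N=t$. If $N\le1$, it contributes at most $1\le3\beta$ to the sum.

If $N\ge2$, let $\lambda$ be the lower end of its confidence interval after $N-1$ samples. By (E1) and the monotonicity of $\theta$,
$$\sum_{r=1}^N(\mu_{t_r,i}-\theta_{t_r})\le(N-1)(\lambda-\theta_t)+2\beta+1. \tag{8}$$
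For a test, the arm was active at step $t$. So $\lambda<\theta_t$, and (8) is at most $3\beta$.

For an exploiter started at step $s$, we have $N\le n_s$, and its arm had $\mathrm{up}_i=\theta_s$ at that step. By Lemma B.5(a), $\lambda\le\theta_s+\hat\omega_t\le\theta_s+\varepsilon_t$. By parts (c) and (a) of that lemma,
$$\theta_s\le\underline\theta_s+8m\varepsilon_s\le\underline\theta_t+8m\varepsilon_s\le\theta_t+\varepsilon_t+8m\varepsilon_s.$$
Both $\varepsilon_s$ and $\varepsilon_t$ are at most $U^{(k)}/n_s$. So (8) is at most $(8m+2)U^{(k)}+3\beta$.

The epoch has at most $m+1$ exploiters, and its radii sum to $U^{(k)}$. It therefore contributes at most $O(L^2U^{(k)})$. ∎

### B.4 Proof of Lemma B.3

Put $g_t=\theta_t-\mu_t^*\le1$, and fix a partition $\mathcal P$ as in Lemma 2.1(c). For $t\in I\in\mathcal P$, let $r_t=\max I-t+1$ and
$$\kappa_t=400L^2\Big(\omega_I+\frac{\sqrt{\Lambda_I}+K}{r_t}\Big).$$
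These numbers are deterministic, and $\sum_t\kappa_t=O(L^3\Psi)$.

Call a step *critical* if $n_t\ge1$ and $g_t\ge8\kappa_t+32m\varepsilon_t$. Since $\varepsilon_t\le U^{(k)}/n_t$ in epoch $k$, the other steps contribute at most $8\sum_t\kappa_t+O(L^2\mathcal U)$ to $\sum_tg_t$.

A critical step has $32/T\le g_t\le1$. So there is a unique $j\in[m]$ with $4\delta_j\le g_t<8\delta_j$, which we call the scale of the step. By the definition and Lemma B.5(b),
$$\delta_j>\kappa_t+4m\varepsilon_t\qquad\text{and}\qquad\underline\theta_t\ge\theta_t-\delta_j\ge\mu_t^*+3\delta_j. \tag{9}$$

If a test of that scale is running at the beginning of the step, we charge $g_t$ to the test. By Lemma B.4(a), a test of cost $c$ is charged at most $32mc$. These steps thus contribute $O(L\mathcal U)$.

Call the remaining critical steps *exposed*. An exposed step of scale $j$ is a *hit* if $\xi_{t,j}\le p_{t,j}$, in which case a test of scale $j$ starts. We use the following lemma, whose proof comes at the end of this subsection.

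**Lemma B.6.** On $\mathcal E$, each epoch has at most one hit of each scale. If epoch $k$ has a hit of scale $j$, then $d_k\ge\delta_j$.

For an exposed step of scale $j$ in epoch $k$, let $w_t=g_t/p_{t,j}$. By (9), $\underline\theta_t\ge\delta_j$. So $p_{t,j}>0$, and
$$w_t\le8U_t+8\sqrt{KT}\,f_k(\delta_j),\qquad\text{where }f_k(x)=\frac x{\sqrt{S_k+\min\{\nu,x\}}}. \tag{10}$$
The function $f_k$ is increasing, and we set $f_k(0)=0$.

On $\mathcal E$, (6) and (9) give $\delta_j\le\min\{1,D\}$. Since $f_k(x)\le\sqrt x+x/\sqrt\nu$, Lemma B.1 shows that, on $\mathcal E$, every $w_t$ is at most the deterministic number $b=8(C_1L^5+1)\Psi$.

The history before step $t$ determines whether the step is exposed, and if so its scale and $w_t$. Apply the second inequality of Lemma 2.2(a) to the variables $X_t$ that equal $\min\{1,w_t/b\}$ at hits and $0$ elsewhere. On $\mathcal E$, we have $\bar X_t=g_t/b$ at exposed steps. So on $\mathcal E$, outside an event of probability at most $e^{-L}$,
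$$\sum_{t\text{ exposed}}g_t\le2\sum_{t\text{ hit}}w_t+2Lb\le16m\Big(\mathcal U+\sqrt{KT}\sum_kf_k(d_k)\Big)+2Lb. \tag{11}$$
The second inequality uses (10) and Lemma B.6.

To bound $\sum_kf_k(d_k)$, consider the indices of one parity with $d_k>0$. Let $P_k$ be the sum of $d_{k'}$ over such indices $k'\le k$. Then $P_k\le D$ and $S_k\ge P_k-d_k$. There are two cases.

- If $d_k\le\nu$ or $d_k\le P_k/2$, then $S_k+\min\{\nu,d_k\}\ge P_k/2$. So $f_k(d_k)\le2\sqrt2\,(\sqrt{P_k}-\sqrt{P_k-d_k})$, and these terms sum to at most $2\sqrt{2D}$.
- Otherwise $f_k(d_k)\le d_k/\sqrt\nu$. If $k$ is the last index in this case, the $d_{k'}$ in this case sum to at most $P_k<2d_k\le2\min\{1,D\}$.

Hence $\sqrt{KT}\sum_kf_k(d_k)=O(\Psi)$, and (11) is $O(L\mathcal U+L^6\Psi)$. Adding the contributions of the three kinds of steps proves Lemma B.3. ∎

*Proof of Lemma B.6.* Let $t\in I\in\mathcal P$ be a hit of scale $j$ in epoch $k$, and write $\delta=\delta_j$. Suppose $I'\subseteq I$ is an initial part of the life of any test of scale $j$. By Lemma B.4 and $\omega_I\sqrt{K|I'|}\le K+\omega_I|I'|$,
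$$\delta|I'|\le44L^2\big(\sqrt{\Lambda_I}+2K+\omega_I|I'|\big).$$
Since $\delta>\kappa_t$, we have $44L^2\omega_I\le\delta/2$, and so
$$|I'|\le176L^2(\sqrt{\Lambda_I}+K)/\delta<r_t/2. \tag{12}$$

We claim that some test of scale $j$, with life inside $I$, finishes in epoch $k$ or $k+1$. By (12), the test started at step $t$ lives fewer than $r_t/2$ steps. If it finishes, the claim holds.

Otherwise it is aborted by line 5, and epoch $k+1$ begins with more than $r_t/2$ steps of $I$ remaining. By (12) again, the life $I''$ of that epoch's initial test of scale $j$ ends before the last step of $I$. If this test were also aborted, we would have $J_{k+1}=I''$. Lemma B.4(a) and (7) would then give
$$\delta|I''|\le4mU^{(k+1)}\le4m|I''|\,\omega_I,$$
contradicting $\delta>\kappa_t$. This proves the claim.

The finishing test removes every arm, including one that is optimal at step $t$. By (E1), the lower end of that arm in this test is at most $\mu_t^*+\omega_I$. So at its removal,
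$$\theta\le\mu_t^*+\omega_I+\delta\le\mu_t^*+2\delta\le\underline\theta_t-\delta, \tag{13}$$
using (9). Since $\underline\theta^{(k)}\ge\underline\theta_t$, we obtain $d_k\ge\delta$.

Finally, suppose a later step $t'$ of epoch $k$ is exposed with scale $j$. Then the test started at step $t$ has finished within epoch $k$, before $t'$. By (13), monotonicity and Lemma B.5(a),
$$\varepsilon_{t'}>\underline\theta_{t'}-\theta_{t'}\ge\delta.$$
This contradicts (9) at step $t'$, so there is no second hit of scale $j$. ∎

## C Proof of Theorem 3.1 and Corollary 3.3

For $\nu=1$, we have $\Psi\le\Phi+K+3\sqrt{KVT}$. If $K\le VT$, then $K\le\sqrt{KVT}$, and Theorem 3.2 gives the first bound of Theorem 3.1. If $K>VT$, then (2) gives $\mathrm{Reg}\le VT\le\sqrt{KVT}$ directly. By (2), the failure event adds at most $\min\{1,V\}\le\sqrt{KVT}$ to the expectation. The second bound follows from Lemma 2.1(a), since $D\le V$ and $\sqrt\Lambda\le\sqrt{KVT}$.

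For the corollary, put $x=(T/K)^{1/4}\ge1$, so that $\nu=x^{-2}$. The last two terms of $\Psi$ are at most $xK$ and $x\sqrt{KT}\min\{D,\sqrt D\}$. Lemma 2.1(a) and $\Lambda\le KQ$ give $\Phi\le\sqrt{KQ}+3\sqrt[3]{KQDT}$.

For $D\ge1$, the term $\sqrt{KDT}$ already appears in $\Xi$. For $D<1$, it is the geometric mean of $xK$ and $xD\sqrt{KT}$, so it is at most their sum. Together with $\mathrm{Reg}\le T$, Theorem 3.2 gives an expected regret of $O(L^7x\,\Xi)$. ∎

## D Proof of Lemma 2.1

(a) The lower bound holds because the square root is subadditive. The partition into the $\Gamma$ intervals of constant mean gives $\Phi\le\sqrt{\Gamma\Lambda}$, by the Cauchy–Schwarz inequality. This also proves the remaining bound when $\Lambda=0$ or $D=0$.

Otherwise, put $x=\sqrt[3]{\Lambda T/D^2}$ and use blocks of length $\lceil x\rceil$, the last possibly shorter. There are at most $T/x+1$ blocks, so $\sum_I\sqrt{\Lambda_I}\le\sqrt\Lambda+\sqrt[3]{\Lambda DT}$. The sum $\sum_I|I|\omega_I$ vanishes if $x\le1$, and is otherwise at most $2xD=2\sqrt[3]{\Lambda DT}$.

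(b) Let $\mathcal P$ attain $\Phi$. The intervals $J$ contained in one $I\in\mathcal P$ satisfy $\sum_J|J|\omega_J\le|I|\omega_I$. For every other $J$, use $\sqrt{\Lambda_J}\le\sum_{I:\,I\cap J\ne\emptyset}\sqrt{\Lambda_I}$. Such a $J$ contains an endpoint of each $I$ that it meets, so each $I$ is counted at most twice.

(c) If $D=0$, use a single interval. Otherwise let $B=\lceil\sqrt{KT/D}\rceil$, and start from a partition attaining $\Phi$. Keep its intervals of length at least $B$. In each maximal run of shorter intervals, merge them from left to right, closing a group once its length reaches $B$.

Merging does not increase $\sum_I\sqrt{\Lambda_I}$. Each group has length below $2B$, so the groups contribute at most $2BD$ to $\sum_I|I|\omega_I$. A group shorter than $B$ is followed by a kept interval or by the end of the horizon, so the new partition has at most $2T/B+1$ intervals. Since $D\le T$, its total is at most
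$$\Phi+2BD+K(2T/B+1)\le\Phi+K+6\sqrt{KDT}.\qquad∎$$

## E Proof of Lemma 2.2

We use Ville's inequality: a nonnegative supermartingale starting at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

(a) On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{t\le n}(X_t-2\bar X_t)$ and $\exp\sum_{t\le n}(\bar X_t/2-X_t)$ are supermartingales, which gives the two bounds.

(b) We have $e^{x-x^2}\le1+x$ for $x\ge-1/2$. So for $|\eta|\le1/2$,
$$\mathbb E\Big[e^{\eta z_t(X_t-y_t)-\eta^2z_t(X_t-y_t)^2}\,\Big|\,\mathcal F_{t-1}\Big]\le1+\eta z_t(\bar X_t-y_t)\le e^{\eta z_t(\bar X_t-y_t)}.$$
Put $M_n=\sum_{t\le n}z_t(X_t-\bar X_t)$ and $W_n=\sum_{t\le n}z_t(X_t-y_t)^2$. Then $\exp(\eta M_n-\eta^2W_n)$ is a supermartingale. We apply Ville's inequality for $\eta=\pm2^{-1},\dots,\pm2^{-m}$. With probability at least $1-2me^{-L}$, we get $|M_n|\le L/\eta+\eta W_n$ for all $n$ and all positive $\eta$ in this list.

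Since $W_n\le T$, the list contains an $\eta\in[\eta^*/2,\eta^*]$, where $\eta^*=\min\{1/2,\sqrt{L/W_n}\}$, read as $1/2$ when $W_n=0$. For this $\eta$,
$$|M_n|\le\max\{2L,\ 2\sqrt{LW_n}\}+\sqrt{LW_n}\le3\sqrt{LW_n}+2L,$$
where we take $\eta=1/2$ when $\eta^*=1/2$. ∎
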